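# Collision cones force tornado braids in planar robot swarms with constant but different speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which collective motions remain available to planar unicycles with constant, pairwise different speeds when every pair must stay out of its collision cone. We show that, whatever the controller, a periodic safe motion has the braid of a *tornado*, that is, of concentric orbits with the faster robots outside. Every such braid occurs, given enough room and a mild growth condition on the radius of the cone. Other patterns require collision courses. For three or more robots, the largest rate of topological mixing attainable with $\nu$ collision courses per unit time is $\nu\log(1/\nu)+O(\nu)$ as $\nu\to0$. On a convex path, a robot with a small heading error can safely overtake a slower one on the inside at most once. Finally, in a band of width $w\to0$ around a path of positive curvature, we find the sharp sensing range, of order $\sqrt w$, for inside overtakes. They are impossible above it, and possible below it if the turn-rate bound is large enough.

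## I. Introduction

In behavioral formation control, the pattern of a swarm emerges from simple rules such as following a path and avoiding collisions. It is then useful to know which features of the pattern come from the designer's choices and which are already dictated by the notion of safety. A common notion is the collision cone, or velocity obstacle [2], [3], which forbids two robots from aiming their relative velocity at each other. It has been turned into a control barrier function in [4], and guarantees with bounded inputs against one maneuvering obstacle are given in [5].

Bautista and García de Marina [1] apply this barrier to unicycles that orbit a convex path with constant but different speeds. To avoid contradictory constraints, they add the rule that every overtake takes place on the outside. The resulting swarm resembles a tornado of schooling fish. We ask whether any other rule could have been chosen. Could a different controller keep the same cones and produce a different pattern?

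In this paper, we show that topologically it could not, provided that the speeds are pairwise different.

- The braids of periodic safe motions are, up to conjugacy, those of concentric orbits sorted by speed. All of these occur if the swarm has enough room and the radius of the cone satisfies Assumption 1 (Theorem 1).
- With at least three robots and at most $\nu$ collision courses per unit time, the best mixing rate is $\nu\log(1/\nu)+O(\nu)$ as $\nu\to0$. The leading coefficient does not depend on the number of robots or on their speeds (Theorem 2).
- If the faster robot of a pair has a small heading error, the overtaking rule of [1] is forced after the first encounter (Proposition 1).
- In a thin band around a path of positive curvature, inside overtakes are already excluded by cones of short range. We determine the critical range asymptotically, with its exact constant for large turn-rate bounds (Theorem 3).

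Braids have been used to classify aircraft maneuvers [6], to specify and execute multi-robot motions [7], [8], and to measure the complexity of traffic [9]. There the braid is chosen or observed, whereas here it is constrained. The closest question is that of Moore [10], who asks which braids a pairwise potential can produce. Caussin and Bartolo [11] find that a global twist dominates the winding statistics of a flocking model. The topological obstructions of de Sa and Ames [12] concern the existence of a barrier function, rather than the motions that a given barrier permits. We know of no earlier description of the braids allowed by collision cones.

Our starting point is to slide each robot along its velocity. For one pair, this is the classical comparison between the winding of a plane curve and that of its tangent, combined with Rouché's argument. We apply it to the whole swarm at once.

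Section II introduces the model, the required facts on braids, and the problem. Section III contains the results and their proofs. Section IV gives examples, and Section V concludes.

## II. Preliminaries and problem formulation

### A. Notation and the robot model

We identify the plane with $\mathbb C$ and write $x\cdot y=\operatorname{Re}(\bar xy)$, $x\times y=\operatorname{Im}(\bar xy)$ and $\hat x=x/|x|$. There are $N\ge2$ robots with speeds $0<s_1<\dots<s_N$ and dynamics

$$\dot p_k=v_k=s_ke^{i\theta_k},\qquad \dot\theta_k=\omega_k,\qquad|\omega_k|\le\Omega, \tag{1}$$

where the inputs are measurable and $\Omega>0$. We write $p=(p_k)$ and $v=(v_k)$, and the state is $q=(p,v)$. The relative quantities are $p_{kj}=p_j-p_k$ and $v_{kj}=v_j-v_k\neq0$.

Given a collision radius $r>0$, a *motion* is a solution of (1) with $|p_{kj}|>r$ for all pairs and times. If the state is periodic, then $\theta_k$ changes by $2\pi n_k$ in one period. We call $n\in\mathbb Z^N$ the *turning vector*. We denote by $e_l$ the unit vectors of $\mathbb Z^N$ and put $\mathbf 1=(1,\dots,1)$.

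### B. The collision cone

With $d=|p_{kj}|$, the barrier function of [1] is

$$h_{kj}=p_{kj}\cdot v_{kj}+|v_{kj}|\sqrt{d^2-\rho(d)^2}. \tag{2}$$

The virtual radius $\rho$ satisfies $r\le\rho(d)\le d$, and $\rho\equiv r$ gives the usual cone. A motion is *safe* if $h_{kj}\ge0$ for all pairs and times.

**Definition 1 (Collision course).** A pair is on a *collision course* if $p_{kj}+uv_{kj}=0$ for some $u>0$. A state with distinct positions is *clear* if no pair is on a collision course.

On a collision course, $h_{kj}=|v_{kj}|(\sqrt{d^2-\rho^2}-d)<0$. Hence a safe motion is clear at all times, for every $\rho$. The next assumption is needed only to construct safe motions. It holds for $\rho\equiv r$ and for the power laws of [1] with exponent less than one.

**Assumption 1.** $\limsup_{d\to\infty}\rho(d)/d<1$.

### C. Braids and mixing

Let $\mathcal F\subset\mathbb C^N$ be the set of configurations of $N$ distinct points, with base point $s=(s_1,\dots,s_N)$. The pure braid group is $\pi_1(\mathcal F,s)$. A periodic motion defines a conjugacy class in it, which we call its *braid*. The *winding number* of a pair is the number of turns of $p_{kj}$ around the origin in one period.

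Since the speeds are different, the torus $\mathbb T=\{z:|z_k|=s_k\text{ for all }k\}$ lies in $\mathcal F$. Let $J_k$ be the braid in which $z_k$ goes once counterclockwise around its circle while the other points rest. These are the commuting Jucys–Murphy braids, and $J_1$ is trivial.

**Definition 2 (Tornado).** A *tornado braid* is a braid $J^n:=J_1^{n_1}\cdots J_N^{n_N}$ with $n\in\mathbb Z^N$.

In $J^n$, the pair $j<k$ has winding number $n_k$. Tornado braids therefore form a group isomorphic to $\mathbb Z^{N-1}$.

A braid $b$ acts on the free group with generators $a_1,\dots,a_N$ by the Artin action [13]. Let $\|b\|$ be the largest length of the reduced words $b(a_l)$. It measures how much $b$ stretches loops drawn around the robots, and $\|bb'\|\le\|b\|\|b'\|$. We use the following standard facts.

- **(B1)** The full twist $\Delta_k=J_1\cdots J_k$ conjugates each of $a_1,\dots,a_k$ by $A_k=a_1\cdots a_k$ and fixes the other generators. The braid $\Delta_N$ is central [13].
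- **(B2)** Deleting strands of a pure braid does not increase $\|b\|$, because it erases the corresponding letters.
- **(B3)** On three strands, the Artin generators have the representation
$$\Phi(\sigma_1)=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad\Phi(\sigma_2)=\begin{pmatrix}1&0\\-1&1\end{pmatrix}.$$
We have $\Phi(b)=\pm I$ exactly when $b$ is a power of the full twist [14]. Moreover, $\lim_{M\to\infty}\|b^M\|^{1/M}$ is at least the spectral radius of $\Phi(b)$ [15].
- **(B4)** Loops in $\mathcal F$ made of at most $M$ straight segments represent finitely many braids. Indeed, after a small perturbation of the vertices, each pair exchanges the order of its real parts at most once per segment. This gives a word of length at most $M\binom N2$.

Every $z\in\mathcal F$ can be joined to $s$ by two segments in $\mathcal F$ through a generic intermediate point. Close the path $p|_{[0,T]}$ at both ends in this way, and call the resulting braid $b_T$. Let $V(T)$ be the number of instants in $[0,T]$ at which some pair is on a collision course.

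**Definition 3 (Rates).** The *mixing rate* and the *collision-course rate* of a motion on $[0,\infty)$ are, respectively,

$$\limsup_{T\to\infty}\frac{\log\|b_T\|}{T}\qquad\text{and}\qquad\limsup_{T\to\infty}\frac{V(T)}T.$$

By (B4), the mixing rate does not depend on the closing segments. It is the braid entropy per unit time used in the study of stirring [16], [17].

### D. Problem formulation

**Problem 1 (Behaviors compatible with the collision cone).** For the swarm (1), with no restriction on the controller, determine:

1. (Patterns) the braids of the periodic safe motions;
2. (Mixing) the supremum $H(\nu)$ of the mixing rate over motions with collision-course rate at most $\nu$, for small $\nu$;
3. (Overtaking) when a robot following a convex path can overtake a slower one on the inside, also if the cone is enforced only within a sensing range.

## III. Motions allowed by the collision cone

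### A. The braid of a safe swarm

We first show that a clear swarm braids in the same way as its velocity vectors. No periodicity is needed here.

**Lemma 1.** *If the state is clear on $[t_1,t_2]$, then $p|_{[t_1,t_2]}$ is homotopic in $\mathcal F$, with fixed endpoints, to the concatenation of three paths: the segment from $p(t_1)$ to $v(t_1)$, the path $v|_{[t_1,t_2]}$ in $\mathbb T$, and the segment from $v(t_2)$ to $p(t_2)$.*

*Proof.* Consider $(t,u)\mapsto(1-u)p(t)+uv(t)$ on $[t_1,t_2]\times[0,1]$. For $u<1$, its coordinates are distinct because the state is clear. For $u=1$, they are distinct because the speeds are different. Thus the whole rectangle maps into $\mathcal F$, and its side $u=0$ is homotopic to the concatenation of the other three. ∎

For the converse, it is convenient to ignore $r$ and $\Omega$ at first. A *draft* is a solution of the differential equations in (1) on a compact interval, with distinct positions and bounded inputs. Fix $\eta\in(0,1)$. When Assumption 1 holds, choose it so that $\limsup\rho(d)/d<\sqrt{1-\eta^2}$. A draft is *tame* if $\hat p_{kj}\cdot\hat v_{kj}>-\eta$ for all pairs and times. Tame drafts are clear.

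**Lemma 2.** *If $p(t)$ is a draft, then $\lambda p(t/\lambda)$ is a motion for all large $\lambda$, with the same collision courses up to the change of time. If the draft is tame and Assumption 1 holds, this motion is safe for all large $\lambda$.*

*Proof.* The scaling preserves speeds and angles, multiplies distances by $\lambda$, and divides turn rates by $\lambda$. Safety follows by writing (2) as

$$h_{kj}=d\,|v_{kj}|\Big(\hat p_{kj}\cdot\hat v_{kj}+\sqrt{1-\rho(d)^2/d^2}\Big).\qquad∎$$

A *mill* of rate $\omega\ne0$ is a state with $v_k=i\omega p_k$ for all $k$. Under the common input $\omega$ it rotates rigidly, with $p_{kj}\cdot v_{kj}=0$. These are the concentric formations with a common angular frequency studied in [18]. Let $q_0$ be the mill of rate $1$ with $p=s$.

**Lemma 3.**

1. *Every mill has a neighborhood in which any state can be steered to any other by a tame draft that is close to one rigid revolution.*
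2. *Any mill can be steered to any other mill by a tame draft.*
3. *Any clear state can be steered to $q_0$ by a clear draft.*

*Proof.* **1)** By scaling and reflection, assume that the rate is $1$. Given states $q',q''$ near the mill, prescribe on $[0,2\pi]$ the headings

$$\theta_k(t)=\theta_k'+t+(\theta_k''-\theta_k')\frac t{2\pi}+u_k\sin t+\tilde u_k(1-\cos t), \tag{3}$$

where the lifts are chosen so that $\theta_k''-\theta_k'$ is small. The final headings are then correct. It remains to solve

$$s_k\int_0^{2\pi}e^{i\theta_k(t)}\,dt=p_k''-p_k'$$

for $(u_k,\tilde u_k)$. When both states equal the mill, $(0,0)$ is a solution. The partial derivatives of the left side there are $-\pi v_k$ and $-i\pi v_k$, which are independent over $\mathbb R$. The implicit function theorem gives small solutions for all nearby $q',q''$. The resulting draft is uniformly close to the rigid revolution, so it is tame.

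**2)** The mills of positive rate form a connected set, so finitely many applications of part 1 join any two of them. The same holds for negative rates.

To change the sign, consider the states of the form $p=zv$ with $z\in\mathbb C\setminus\{0\}$. For these, $\hat p_{kj}\cdot\hat v_{kj}=\operatorname{Re}z/|z|$, and the mills of rate $\omega$ correspond to $z=-i/\omega$. A common input $\omega$ preserves this form, with

$$\dot z=1-i\omega z.$$

Starting from a mill, straight flight makes $\operatorname{Re}z>0$. Then the input $\omega=1$ rotates $z$ clockwise around $-i$. It keeps $\operatorname{Re}z>0$ until $z$ reaches the negative imaginary axis, where the state is a mill of positive rate. Likewise, $\omega=-1$ leads to a mill of negative rate.

**3)** Straight flight for a time $L$ keeps the state clear. After dividing the positions by $L$, the final state tends to the state $p=v$ as $L\to\infty$. By the proof of part 2, the common input $1$ steers this limit state tamely to a mill. For large $L$, the same input steers the rescaled state tamely into the neighborhood given by part 1. Steer from there to the mill, undo the scaling, and apply part 2. ∎

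**Theorem 1 (Patterns of a safe swarm).** *Consider the swarm (1) with $0<s_1<\dots<s_N$.*

1. *A periodic motion with no collision course and with turning vector $n$ has a braid conjugate to $J^n$. In particular, this holds for every periodic safe motion, and each pair winds as many times as its faster member turns.*
2. *Under Assumption 1, every $n\in\mathbb Z^N$ is the turning vector of a periodic safe motion in the plane.*

*Hence, under Assumption 1, the braids of periodic safe motions are exactly the conjugates of the tornado braids.*

*Proof.* **1)** Apply Lemma 1 to one period. The two segments are inverse to each other, and $v$ is a loop in $\mathbb T$ of class $n$.

**2)** Let $S$ be the set of turning vectors of tame drafts from $q_0$ to $q_0$. It is closed under addition and contains $\mathbf 1$.

Follow the circle of mills of rate $1$ along which only $\theta_l$ changes, by $\pm2\pi$, in $M$ small steps of the form (3). This shows that, for a large integer $M$,

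$$\pm e_l+M\mathbf 1\in S\qquad\text{for all }l. \tag{4}$$

Next, go from $q_0$ to a mill of negative rate, make $M'$ rigid revolutions, and return. This gives a fixed $n^0\in\mathbb Z^N$ such that $n^0-M'\mathbf 1\in S$ for all $M'\ge0$.

Given $n$, (4) yields $n-n^0+M'\mathbf 1\in S$ for some $M'\ge0$. Adding the two vectors shows that $n\in S$. Lemma 2 turns the corresponding draft into a periodic safe motion. ∎

**Remark 1 (The role of braking).** If all the speeds may vary in a common open interval $I$, however short, then every pure braid $b$ is realized safely under Assumption 1.

To see this, take $s_1<\dots<s_N$ in $I$. Represent $b$ by a smooth loop $z:[0,1]\to\mathcal F$ at $s$ that is constant near its endpoints and has $|z_k|\in I$. This is possible because the annulus $\{|z|\in I\}$ contains a disk around all the $s_k$. For a large integer $M$, the trajectory $p(t)=e^{it}z(t/2\pi M)$ on $[0,2\pi M]$ has $v=ip+O(1/M)$. It is therefore tame and has speeds in $I$, and its braid is $b\Delta_N^M$. Append a tame draft with turning vector $-M\mathbf 1$ and rescale.

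### B. The price of mixing

We now allow collision courses and count them. The next two lemmas show that tornadoes stretch loops at most linearly, and that a single collision course is enough to leave the tornado braids.

**Lemma 4.** $\|J^n\|\le1+4N^2\max_k|n_k|$.

*Proof.* Write $J^n=\prod_k\Delta_k^{c_k}$, where $c_k=n_k-n_{k+1}$ and $n_{N+1}=0$. Apply these commuting factors in increasing order of $k$. By (B1), $a_l$ is sent to its conjugate by $A_N^{c_N}\cdots A_l^{c_l}$. This word has length at most $2N^2\max_k|n_k|$. ∎

**Lemma 5.** *Let $N\ge3$. There is a draft $\Gamma$ from $q_0$ to $q_0$ with exactly one collision-course instant, in which robot $N$ has different winding numbers with two of the other robots.*

*Proof.* By Lemma 3, go tamely to the mill of rate $1$ with $v_j=s_j$ for $j<N$ and $v_N=is_N$. Fly straight for a long time $L$, and reset the clock to $0$. Now let robot $N$ turn at unit rate while the others continue straight. The pairs not involving robot $N$ remain clear.

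Let $\alpha_j$ be a continuous argument of $v_{Nj}/p_{Nj}$, starting near $0$. The pair $(N,j)$ is on a collision course exactly when $\alpha_j\equiv\pi\pmod{2\pi}$. On $[0,2\pi]$ we have $p_{Nj}=Lv_{Nj}(0)+O(1)$ and $\dot p_{Nj}=O(1)$. Hence, as $L\to\infty$, the function $\alpha_j$ converges in $C^1$ to

$$\arg\frac{v_N(t)-v_j}{v_N(0)-v_j}.$$

This limit increases from $0$ to $2\pi$, with derivative $\operatorname{Re}\frac{v_N}{v_N-v_j}>\frac12$. It equals $\pi$ at the time $t_j$ when $v_j$ lies on the chord from $v_N(0)$ to $v_N(t_j)$. The times $t_j$ are distinct, because the $v_j$ are distinct real numbers and $v_N(0)$ is not real.

Stop turning strictly between the two smallest $t_j$. For large $L$, exactly one collision course has occurred, with some robot $j^*$, and the state is clear again. Return to $q_0$ by Lemma 3.

Along the closed draft, $\alpha_{j^*}$ crosses an odd multiple of $\pi$ once, upward, and the other $\alpha_j$ never do. Their total changes are therefore $2\pi$ and $0$, respectively. Each $v_{Nj}$ winds $n_N$ times, since $s_j<s_N$. Thus $p_{Nj^*}$ winds $n_N-1$ times, and every other $p_{Nj}$ winds $n_N$ times. ∎

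**Theorem 2 (Mixing law).** *There is a constant $C$, depending only on $N$ and the speeds, such that every motion with $V=V(T)<\infty$ satisfies*

$$\log\|b_T\|\le(V+1)\left[C+\log\left(1+\frac{\Omega T}{V+1}\right)\right]. \tag{5}$$

*In particular, safe motions have zero mixing rate. If $N\ge3$ and the speeds, $r$ and $\Omega$ are fixed, then*

$$H(\nu)=\nu\log\frac\Omega\nu+O(\nu)\qquad\text{as }\nu\to0. \tag{6}$$

*The lower bound in (6) is achieved by periodic motions in a bounded region independent of $\nu$.*

*Proof.* **Upper bound.** Surround each collision-course instant by a time interval so short that $p$ stays in a ball contained in $\mathcal F$. On that interval, $p$ is homotopic to a segment. At most $V+1$ intervals remain, and Lemma 1 applies to each of them. Call their lengths $T_0,\dots,T_V$, padding with zeros if necessary.

Every point of $\mathbb T$ is joined to $s$ by a path in $\mathbb T$ that turns each coordinate uniformly by at most $\pi$. Since $\mathbb T$ is compact in $\mathcal F$, these paths are homotopic to polygonal paths with a bounded number of segments. Use them to close the velocity paths given by Lemma 1. We obtain

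$$b_T=g_0\,J^{n^{(0)}}g_1\,J^{n^{(1)}}\cdots g_V\,J^{n^{(V)}}g_{V+1},\qquad |n^{(l)}_k|\le1+\frac{\Omega T_l}{2\pi},$$

where, by (B4), the $g_l$ belong to a fixed finite set. Lemma 4 gives

$$\log\|b_T\|\le C(V+1)+\sum_{l=0}^V\log(1+\Omega T_l),$$

and the concavity of the logarithm gives (5). The function $\nu\mapsto\nu[C+\log(1+\Omega/\nu)]$ is continuous and increasing, and it tends to $0$ at $0$. It therefore bounds $H(\nu)$.

**Lower bound.** Take $\Gamma$ from Lemma 5, and let $j<l<N$ be two robots whose winding numbers with robot $N$ differ. Let $g$ be the braid of $\Gamma$ on the three strands $j,l,N$, and let $c$ be the lower-left entry of $\Phi(g)$.

We claim that $c\neq0$. Otherwise $\Phi(g)$ would be, up to sign, a power of $\Phi(\sigma_1)$. By (B3), $g$ would then be a power of $\sigma_1$ times a power of the full twist. Its third strand would wind equally around the other two, a contradiction.

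Let $\Lambda$ be a tame draft from $q_0$ to $q_0$ with turning vector $e_l+M\mathbf 1$, as in (4). Its braid is $J_l\Delta_N^M$ by Lemma 1, since the segment from $s$ to $is$ is homotopic to a path in $\mathbb T$. On our three strands it has the matrix $\pm\Phi(\sigma_1^2)$.

Scale $\Gamma$ and $\Lambda$ by one common factor so that both become motions. Consider the periodic motion whose period consists of $\Gamma$ followed by $R$ copies of $\Lambda$. It stays in a region independent of $R$. Its period is $T_R=T_\Gamma+RT_\Lambda$, where $T_\Gamma$ and $T_\Lambda$ are the scaled durations, and its collision-course rate is $1/T_R$. Furthermore,

$$\big|\operatorname{tr}\Phi(g\sigma_1^{2R})\big|=|\operatorname{tr}\Phi(g)+2Rc|\ge2R-O(1).$$

The spectral radius is at least half of this quantity. By (B2) and (B3), the mixing rate is at least $(\log R-O(1))/T_R$.

Choose the least $R$ with $T_R\ge1/\nu$. Then $T_R=1/\nu+O(1)$ and $\log R=\log(\Omega/\nu)+O(1)$, which proves (6). ∎

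### C. Overtaking on a convex path

Let $\mathcal P$ be a closed convex $C^3$ curve $\gamma(x)$, parametrized counterclockwise by arc length. The clockwise case is its mirror image. The unit tangent is $\tau=e^{i\vartheta}$, the curvature is $\kappa=\vartheta'\ge0$, and the outward normal is $-i\tau$.

The *band* of width $w$ consists of the points $\gamma(x)-iy\tau(x)$ with $|y|\le w/2$. We take it narrow enough for these coordinates to be unique and for $1+\kappa y$ to be positive. A robot in the band with heading error $\psi_k=\vartheta(x_k)-\theta_k$ satisfies

$$\dot x_k=\frac{s_k\cos\psi_k}{1+\kappa y_k},\qquad\dot y_k=s_k\sin\psi_k,\qquad\dot\psi_k=\kappa\dot x_k-\omega_k. \tag{7}$$

**Definition 4 (Passing).** A robot $k$ in the band passes robot $j$ *on the inside* when $p_{kj}$ is a positive multiple of the outward normal at $x_k$. It passes *on the outside* when $p_{kj}$ is a negative multiple.

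If both robots are in the band, then by convexity an inside pass means exactly that $x_j=x_k$ and $y_j>y_k$.

**Proposition 1 (The overtaking rule is forced).** *Let $j<k$. Suppose that robot $k$ stays in the band with $\cos\psi_k>s_j/s_k$, while robot $j$ moves arbitrarily. Then the pair is on a collision course at some instant between any pass and any later inside pass. In particular, in a safe motion only the first pass can be on the inside.*

*Proof.* Write $\tau=\tau(x_k)$. The hypothesis gives $(v_k-v_j)\cdot\tau>0$, so $(v_k-v_j)/\tau$ has a continuous argument $\varepsilon\in(-\pi/2,\pi/2)$. Let $\phi$ be a continuous argument of $p_{kj}/\tau$. A collision course occurs exactly when $\phi\equiv\varepsilon\pmod{2\pi}$.

On a time interval without collision courses, choose the lift with $\phi-\varepsilon\in(-2\pi,0)$. Then $\phi\in(-5\pi/2,\pi/2)$. Hence inside passes have $\phi=-\pi/2$, and outside passes have $\phi=-3\pi/2$. At an inside pass,

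$$\dot\phi=\frac{v_{kj}\cdot\tau}{|p_{kj}|}-\kappa\dot x_k<0.$$

Thus, once $\phi\le-\pi/2$, it cannot take the value $-\pi/2$ at any later time of the interval. ∎

Proposition 1 uses the cone at all distances, so one might hope to escape it with local sensing. We now find how short the sensing range has to be.

Fix $j<k$ and put $\delta=s_k-s_j$. Fix $t_0>0$ such that $\delta t_0$ is less than half the length of $\mathcal P$.

**Definition 5 (Overtaking with a sensing range).** An *inside overtake* is a motion of the pair on $[-t_0,t_0]$ in which both robots stay in the band with $\cos\psi>0$, and $k$ passes $j$ on the inside at $t=0$. It is *$D$-safe* if $h_{kj}\ge0$ whenever $|p_{kj}|\le D$.

Put $X=x_j-x_k$ with $X(0)=0$, and $Y=y_j-y_k$. Define the signed miss distance

$$m=-\frac{p_{kj}\times v_{kj}}{|v_{kj}|}.$$

For $\rho\equiv r$, squaring in (2) shows that

$$h_{kj}\ge0\iff p_{kj}\cdot v_{kj}\ge0\ \text{ or }\ |m|\ge r. \tag{8}$$

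**Lemma 6.** *Let $w\to0$. Suppose that both robots stay in the band with $\cos\psi>0$ and $\dot y=O(\sqrt w)$, and that $X(0)=0$. Put $\bar K=\kappa(x_k(0))(s_k+s_j)/(2\delta)$. Then $\dot X=-\delta+O(w)$, and for $t=O(\sqrt w)$,*

$$|p_{kj}|=|X|+O(w),\qquad p_{kj}\cdot v_{kj}=-\delta X+O(w^{3/2}),$$

$$m=Y-X\frac{dY}{dX}-\bar KX^2+O(w^{3/2}). \tag{9}$$

*Proof.* By (7), each robot has $\psi=O(\sqrt w)$, and its $\dot x$ differs from its speed by $O(w)$. This gives $\dot X$, and hence $X=O(\sqrt w)$ for $t=O(\sqrt w)$.

Let $\tau_*$ be the tangent at $(x_j+x_k)/2$. Taylor expansion about this midpoint gives $\gamma(x_j)-\gamma(x_k)=\tau_*(X+O(|X|^3))$. Therefore

$$p_{kj}/\tau_*=X-iY+O(w^{3/2}).$$

Relative to $\tau_*$, the headings of robots $j$ and $k$ are $\kappa X/2-\psi_j+O(w)$ and $-\kappa X/2-\psi_k+O(w)$, with $\kappa$ evaluated at $x_k(0)$. Therefore

$$v_{kj}/\tau_*=-\delta+i(\bar K\delta X-\dot Y)+O(w).$$

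Take the inner and cross products, and use $|Y|\le w$, $|v_{kj}|=\delta+O(w)$ and $\dot Y=(-\delta+O(w))\,dY/dX$. ∎

**Theorem 3 (Critical sensing range).** *Let $\mathcal P$ have minimum curvature $\kappa_0>0$. Let $r=\mu w$ with $\mu\in(0,1)$ fixed, and define*

$$D^*=\left(\sqrt{2w}+\sqrt{w-r}\right)\sqrt{\frac{2(s_k-s_j)}{\kappa_0(s_k+s_j)}}. \tag{10}$$

*Let $D=cD^*$ with $c>0$ fixed.*

1. *If $c>1$, then for each fixed $\Omega$ and all small $w$, no $D$-safe inside overtake exists, for any $\rho$.*
2. *If $c<1$ and $\rho\equiv r$, there is an $\Omega$, independent of $w$, for which a $D$-safe inside overtake exists for all small $w$.*

*Proof.* Put $K=\kappa_0(s_k+s_j)/(2\delta)$. Then $D^*=\xi^*\sqrt w$, where $\xi^*=(\sqrt2+\sqrt{1-\mu})/\sqrt K$.

**1)** Increasing $\rho$ decreases $h_{kj}$, so we may assume $\rho\equiv r$. Suppose that a $D$-safe inside overtake exists. By (7), $\ddot y$ is bounded independently of $w$ for both robots. Since $|y|\le w/2$, Taylor's formula with a time step of size $\sqrt w$ gives $\dot y=O(\sqrt w)$. Thus Lemma 6 applies, with $\bar K\ge K$.

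Fix $\xi_2\in(\xi^*,c\xi^*)$. For a large constant $C'$, the robots are approaching and within range whenever

$$C'w^{3/2}\le X\le\xi_2\sqrt w.$$

By (8), $|m|\ge r$ on this interval. At its left end, (9) gives $m=Y|_{t=0}+O(w^{3/2})$. This is positive, since $Y|_{t=0}>r=\mu w$. By continuity, $m\ge r$ on the whole interval. Hence

$$\frac d{dX}\Big(\frac YX\Big)\le-K-\frac{\mu w-O(w^{3/2})}{X^2}.$$

Let $\xi_1=\sqrt{(1-\mu)/K}<\xi_2$. Integrate from $\xi_1\sqrt w$ to $\xi_2\sqrt w$, use $|Y|\le w$ at both ends, and divide by $\sqrt w$. We obtain

$$K(\xi_2-\xi_1)\le\frac{1-\mu}{\xi_1}+\frac{1+\mu}{\xi_2}+O(\sqrt w).$$

After multiplication by $\xi_2$, this reads $(\sqrt K\xi_2-\sqrt{1-\mu})^2\le2+O(\sqrt w)$. For small $w$, it contradicts $\xi_2>\xi^*$.

**2)** Fix $\xi_2\in(c\xi^*,\xi^*)$. Choose $\mu'\in(\mu,1)$ close to $\mu$, and $\epsilon\in(0,\xi_2)$ small, so that

$$f(\xi)=1-\big(\sqrt K\xi-\sqrt{1-\mu'}\big)^2$$

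takes values in $(-1,1]$ on $[-\epsilon,\xi_2]$. On this interval, $f-\xi f'-K\xi^2=\mu'$. With a cutoff, extend $f$ from this interval to a smooth compactly supported function with $|f|\le1$.

Let the pass occur at a point of minimum curvature, and prescribe

$$y_j(t)=-y_k(t)=\frac w2f(\xi),\qquad\xi=-\frac{\delta t}{\sqrt w}.$$

Equations (7), with $\cos\psi>0$, determine the headings, the coordinates $x$ and the inputs. Since $\dot y=O(\sqrt w)$ and $\ddot y=O(1)$, the inputs are bounded independently of $w$. Lemma 6 applies with $\bar K=K$ and $X=\xi\sqrt w\,(1+O(w))$. For small $w$, there are three cases.

- If $-\epsilon\le\xi\le\xi_2$, then (9) gives $m=\mu'w+O(w^{3/2})>r$. Thus $|p_{kj}|\ge m>r$ and $h_{kj}\ge0$.
- If $-\xi_2\le\xi\le-\epsilon$, then $p_{kj}\cdot v_{kj}>0$ and $|p_{kj}|\ge\epsilon\sqrt w/2>r$.
- If $|\xi|\ge\xi_2$, then $|X|$ lies between $(1-o(1))\xi_2\sqrt w$ and half the length of $\mathcal P$. Since $\mathcal P$ is a simple closed $C^1$ curve, $|p_{kj}|\ge(1-o(1))\xi_2\sqrt w>D>r$.

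The robots therefore perform a $D$-safe inside overtake. ∎

**Remark 2.** Outside overtakes have no such threshold when $\rho\equiv r$. For the constant offsets $y_k=-y_j=w/2$, (9) gives $m\le-w+O(w^{3/2})$. They respect the cone within range $cD^*$ for every fixed $c$ and all small $w$.

## IV. Examples

*Separate holding circles.* Let two robots of different speeds fly periodically around circles that bound disjoint disks. Their winding number is zero, but the faster robot has a nonzero turning number. By Theorem 1 they must violate the cone, however far apart the circles are.

*An obstruction that winding numbers do not detect.* The plait $(\sigma_1\sigma_2^{-1})^3$ is a nontrivial pure braid whose winding numbers all vanish. The only tornado braid with this property is the trivial one. Hence three robots with different constant speeds cannot weave a plait safely, although each pair in it is unlinked.

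*Concentric lanes in the wrong order.* Let the faster robot $k$ follow a circle of radius $R_k$, and let robot $j$ follow a concentric circle of radius $R_j>R_k+r$ in the same direction. The points $p_k+uv_k$ and $p_j+uv_j$ are equally far from the center exactly when

$$u^2=\frac{R_j^2-R_k^2}{s_k^2-s_j^2}.$$

For this $u>0$, they coincide once per relative revolution. There is thus exactly one collision course per inside pass, so the count in Proposition 1 is sharp.

*Opposite directions.* Consider two groups that orbit $\mathcal P$ in opposite directions, with pairwise different speeds and the heading condition of Proposition 1. One group can safely stay outside the other only if each of its members is faster than every member of the inner group. The second simulation of [1] keeps two such groups apart without ordering their speeds. This is consistent with our result, because its barrier treats the inner robots as if they were at rest.

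*Size of the critical range.* For a circle of radius $500$ m, speeds of $20$ and $30$ m/s, $w=10$ m and $r=5$ m, the leading-order formula (10) gives $D^*\approx95$ m. This is less than a tenth of the diameter of the path.

## V. Conclusion

For planar unicycles with pairwise different constant speeds, the collision cone alone forces every periodic motion to have the braid of a tornado sorted by speed. For small heading errors, it also forces overtaking on the outside after the first encounter. We have found the sharp asymptotic cost of mixing in collision courses, and the critical sensing range for inside overtakes in a thin band.

The obstructions hold for every controller. The matching constructions are open-loop, and those of Theorems 1 and 2 are not confined to a prescribed path. Swarms in which some constant speeds coincide are not covered.
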